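# A Short Proof of the Fast Guarantee of Pareto Optimization for Monotone Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

Crawford proved that the Pareto optimization algorithm with pool parameter $P$ achieves the ratio $(1-\epsilon)(1-1/e)$ in expectation for monotone submodular maximization, for every cardinality constraint $\kappa<P$, once it has run for more than $8enP\ln(1/\epsilon)$ iterations. We derive this theorem from one linear recurrence and a two-line induction. The proof follows no random counter and needs no independence or concentration argument. It gives a guarantee at every iteration, and it shows that $enP\ln(1/\epsilon)$ iterations suffice. The same recurrence handles the two biased versions of the algorithm, one of which needs a correction to its parameters.

## 1 Introduction

Let $U$ be a set of $n$ elements. A function $f:2^U\to\mathbb{R}_{\ge0}$ is *monotone* if $f(A)\le f(B)$ whenever $A\subseteq B$. It is *submodular* if $f(A\cup\{x\})-f(A)\ge f(B\cup\{x\})-f(B)$ whenever $A\subseteq B$ and $x\notin B$.

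**Problem 1 (Submodular Maximization, SM).** Given a value oracle for a monotone submodular $f$ and an integer $0\le\kappa\le n$, find a set attaining $\mathrm{OPT}_\kappa=\max_{|X|\le\kappa}f(X)$.

The greedy algorithm approximates SM within $1-1/e$ using $O(n\kappa)$ queries [Nemhauser et al., 1978]. Stochastic greedy reaches $1-1/e-\epsilon$ in expectation using $O(n\ln(1/\epsilon))$ queries [Mirzasoleiman et al., 2015].

Pareto Optimization (PO) is an evolutionary algorithm that treats all constraints $\kappa<P$ together, by randomly mutating a pool of non-dominated sets. The analysis of Friedrich and Neumann [2014] yields the ratio $1-1/e$ after $O(nP^2)$ expected queries; see also Qian et al. [2015]. The main theorem of Crawford [2021, Theorem 1] saves a factor of $P$: the expected ratio is at least $(1-\epsilon)(1-1/e)$ after $T>8enP\ln(1/\epsilon)$ iterations.

### 1.1 Contributions

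We give a short, self-contained proof of Crawford's theorem in a stronger form. After any number $T$ of iterations, the expected ratio of PO is at least
$$\left(1-e^{-T/(enP)}\right)(1-1/e).$$
This is Theorem 1, and its proof is complete within Section 2.1. The extension to weakly submodular objectives is in Appendix A.1.

Sections 2.2 and 2.3 are supplements. They reuse the recurrence for Crawford's biased algorithms BPO and $\kappa$-BPO (Theorems 2 and 3). For BPO we change two parameters, because the published statement fails for some admissible inputs (Appendix A.2).

### 1.2 Additional Related Work

The only earlier proof of the theorem that we know is Crawford's. It introduces a random counter $\omega$, which advances when the best set of size at most $\omega$ is selected and the mutation flips one element of an optimal solution and nothing else. It then does three things:

1. It bounds the value at the random size $\omega$, which requires showing that this value is independent of the counter's next move.
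2. It shows that the moves form a Bernoulli process and applies the Chernoff bound.
3. It conditions on the counter reaching $\kappa$.

Zhu et al. [2024] also use a counter and the Chernoff bound, for cost constraints. Neumann and Witt [2023] speed up Pareto optimization by changing its selection rule.

We take expectations at each *fixed* size, which makes all three steps unnecessary. The ingredients of our one-iteration estimate are known. Counting the flips of all optimal elements, rather than only the greedy one, is Crawford's idea, and it parallels the analysis of Mirzasoleiman et al. [2015]. The monotonicity of the pool and the comparison with the greedy bound at each size go back to Friedrich and Neumann [2014]. Iterating a bound on expected progress is standard in multiplicative drift and fixed-budget analysis [Doerr et al., 2012; Lengler and Spooner, 2015]. What we add is the recurrence (2) between neighboring sizes and its explicit bound (3).

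## 2 Algorithms and Theoretical Results

**Definitions and Notation.** Write $X\preceq Y$ if $f(X)\le f(Y)$ and $|X|\ge|Y|$. To *flip* an element in a set is to remove it if it is present and to add it otherwise. Let $\mathcal S_t$ be the pool after $t$ iterations, and let
$$F_j(t)=\max\{f(X):X\in\mathcal S_t,\ |X|\le j\}.$$
We write $z_+=\max\{z,0\}$ and take $0^0=1$.

For any sets $A$ and $B$, adding the elements of $A$ to $B$ one at a time gives the standard inequality
$$\sum_{a\in A}\bigl(f(B\cup\{a\})-f(B)\bigr)\ \ge\ f(A\cup B)-f(B)\ \ge\ f(A)-f(B).\tag{1}$$
This is our only use of submodularity.

### 2.1 Pareto Optimization (PO)

#### Description of PO

The inputs are $f$, an integer $P\in\{1,\dots,n+1\}$, and a number of iterations $T$. The pool starts as $\{\emptyset\}$. Each iteration makes at most one query and proceeds as follows.

1. *Selection.* Draw $i$ uniformly from $\{0,\dots,P-1\}$. Let $B$ be the member of the pool of size $i$. If there is none, end the iteration.
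2. *Mutation.* Form the child $B'$ by flipping each element of $U$ in $B$ independently with probability $1/n$.
3. *Update.* If $|B'|<P$ and no member $Y$ has $B'\preceq Y$, delete all members $Y\preceq B'$ and insert $B'$.

Sets of equal size are comparable under $\preceq$, so the pool holds at most one set of each size. Each member is therefore selected with probability $1/P$.

A set of size less than $P$ is rejected or deleted only in favor of a set that is no larger and no worse. Hence, for $j<P$, $F_j(t)$ is the best value among all sets of size at most $j$ generated so far, including $\emptyset$. In particular, it is nondecreasing in $t$ and in $j$.

#### Analysis of PO for SM

**Theorem 1.** *Let $f$ be monotone submodular, and run PO with input $(f,P,T)$. For every $\kappa<P$,*
$$\mathbb E\Bigl[\max_{X\in\mathcal S_T,\,|X|\le\kappa}f(X)\Bigr]\ \ge\ \left(1-e^{-T/(enP)}\right)(1-1/e)\,\mathrm{OPT}_\kappa .$$
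*In particular, for every $\epsilon\in(0,1)$, the expected ratio is at least $(1-\epsilon)(1-1/e)$ when $T\ge enP\ln(1/\epsilon)$.*

**Overview of Proof of Theorem 1.** The expected gap to the optimum at size $j$ is at most a nonnegative combination of the gaps at sizes $j$ and $j-1$ one iteration earlier. The greedy bound $(1-1/\kappa)^j$ is a fixed point of this recurrence, and the two coefficients sum to $1-1/(enP)$. So the largest excess over the greedy bound shrinks by that factor in every iteration.

*Proof.* The claim is trivial if $\kappa=0$ or $\mathrm{OPT}_\kappa=0$. Otherwise scale $f$ so that $\mathrm{OPT}_\kappa=1$, and by monotonicity choose an optimal set $A^*$ with exactly $\kappa$ elements. Put
$$r=\frac1{enP},\qquad q=1-\frac1\kappa,\qquad g_j(t)=1-\mathbb E[F_j(t)].$$

Fix $1\le j\le\kappa$, condition on $\mathcal S_t$, and let $B$ be the member attaining $F_{j-1}(t)$. For each $a\in A^*$, the next iteration selects $B$ and flips $a$ alone with probability $\frac1{nP}(1-\frac1n)^{n-1}\ge r$. In that event $F_j(t+1)\ge f(B\cup\{a\})$, because $B\cup\{a\}$ has size at most $j$ and is either the child or $B$ itself. These $\kappa$ events are disjoint, and $F_j$ never decreases, so
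$$
\begin{aligned}
\mathbb E[F_j(t+1)-F_j(t)\mid\mathcal S_t]
&\ \ge\ r\sum_{a\in A^*}\bigl(f(B\cup\{a\})-F_j(t)\bigr)_+\\
&\ \ge\ r\bigl(1+(\kappa-1)F_{j-1}(t)-\kappa F_j(t)\bigr),
\end{aligned}
$$
where the second line uses $z_+\ge z$ and (1). Taking expectations gives
$$g_j(t+1)\ \le\ (1-\kappa r)\,g_j(t)+(\kappa-1)r\,g_{j-1}(t).\tag{2}$$

We now show by induction on $t$ that
$$g_j(t)\ \le\ q^j+(1-q^\kappa)(1-r)^t\qquad(0\le j\le\kappa).\tag{3}$$
If $t=0$ or $j=0$, the right side is at least $1$, so (3) holds. For the inductive step, substitute (3) into (2), whose coefficients are nonnegative. The terms $q^j$ and $q^{j-1}$ combine to $q^j$, since $(\kappa-1)q^{j-1}=\kappa q^j$. The remaining term is multiplied by the sum of the coefficients, which is $1-r$. This proves (3).

At $j=\kappa$ and $t=T$, (3) reads $\mathbb E[F_\kappa(T)]\ge(1-(1-r)^T)(1-q^\kappa)$. The theorem follows, since $(1-r)^T\le e^{-rT}$ and $q^\kappa\le1/e$. ∎

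### 2.2 Biased Pareto Optimization (BPO)

#### Description of BPO

BPO has additional inputs $p\in(0,1]$ and $\epsilon,\xi\in(0,1)$, and we take $P\ge2$. It keeps $M=\lceil\ln P/\ln(1/\xi)\rceil$ counters $\beta_1,\dots,\beta_M$, all initially $0$. Only the selection step differs from PO.

With probability $1-p$, BPO selects as PO does. With probability $p$, it *uses* a uniformly random counter $\beta_m$, meaning that it selects the best member of size at most $\beta_m$. The counter $\beta_m$ increases by one after every $H_m$ uses. We take the periods to be
$$H_m=\max\left\{1,\left\lfloor\frac{en\ln(1/\epsilon)}{\xi^mP}\right\rfloor\right\}.$$
Apart from rounding, these are Crawford's periods multiplied by $n/P$. Our bound on $T$ also has an additional factor $1/\xi$. For fixed $p$ and $\xi$, it is still $O(n\ln(P)\ln(1/\epsilon))$.

#### Analysis of BPO for SM

**Theorem 2.** *Let $f$ be monotone submodular, and run BPO with the periods above for $T\ge2enM\ln(1/\epsilon)/(p\xi)$ iterations. For every $\kappa<P$,*
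$$\mathbb E[F_\kappa(T)]\ \ge\ (1-\epsilon)(1-1/e-\epsilon)\,\mathrm{OPT}_\kappa.$$

**Overview of Proof of Theorem 2.** One counter has a period suited to $\kappa$. Once the times of its uses are fixed, (2) holds at those times without the factor $1/P$. The calculation then becomes that of stochastic greedy [Mirzasoleiman et al., 2015]. As in Crawford's proof, the Chernoff bound shows that there are enough uses.

*Proof.* We may assume $\kappa\ge1$, $\mathrm{OPT}_\kappa=1$ and $\epsilon<1-1/e$. If $n=1$, the first use of any counter generates $U$, and some use occurs with probability at least $1-e^{-pT}\ge1-\epsilon$. So assume $n\ge2$.

Put $x=en\ln(1/\epsilon)/\kappa$, and note that $x>1$. Choose $m\in\{1,\dots,M\}$ with $\xi^mP\le\kappa<\xi^{m-1}P$. Then $H=H_m$ satisfies $x-1<H\le x/\xi$.

The number $N$ of uses of $\beta_m$ is binomial, with mean $\mu=Tp/M\ge\max\{2\kappa H,\,8\ln(1/\epsilon)\}$. By the Chernoff bound $\Pr(N\le\mu/2)\le e^{-\mu/8}$, we have $N\ge\kappa H$ with probability at least $1-\epsilon$.

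Condition on which counter, if any, is used in each iteration, and suppose that $N\ge\kappa H$. This does not affect the distribution of the flips. Define $q$ and $g_j(t)$ as before, under this conditioning, and put $r=1/(en)$ and $\delta=(1-\kappa r)^H$. Let $t_j$ be the iteration of the $(jH)$-th use of $\beta_m$, with $t_0=0$, and let $G_j=g_j(t_j)$.

Fix $1\le j\le\kappa$. From time $t_{j-1}$ on, both $g_{j-1}$ and $g_j$ are at most $G_{j-1}$. Each of the $H$ uses in $(t_{j-1},t_j]$ selects the best member of size at most $j-1$ with certainty. The derivation of (2) therefore applies to these iterations with the present $r$, and it gives
$$g_j(t+1)-qG_{j-1}\ \le\ (1-\kappa r)\bigl(g_j(t)-qG_{j-1}\bigr).$$
The other iterations do not increase $g_j$. Hence
$$G_j\ \le\ qG_{j-1}+\delta(1-q)G_{j-1}\ =\ \Bigl(1-\frac{1-\delta}{\kappa}\Bigr)G_{j-1}.$$

Since $G_0\le1$, the conditional expectation of $F_\kappa(T)$ is at least $1-e^{-(1-\delta)}$. By concavity, this is at least $(1-\delta)(1-1/e)$. That in turn is at least $1-1/e-\epsilon$, because $\delta\le e^{-\kappa r(x-1)}\le e^{1/e}\epsilon$ and $e^{1/e}(1-1/e)<1$. Multiplying by $\Pr(N\ge\kappa H)$ finishes the proof. ∎

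### 2.3 $\kappa$-Biased Pareto Optimization ($\kappa$-BPO)

#### Description of $\kappa$-BPO

This version is given the constraint $\kappa$, with $1\le\kappa<P$. It is BPO with a single counter. The period is Crawford's $en\ln(1/\epsilon)/\kappa$, which we round down, but not below $1$.

#### Analysis of $\kappa$-BPO for SM

**Theorem 3.** *Let $f$ be monotone submodular, and run $\kappa$-BPO for $T\ge2en\ln(1/\epsilon)/p$ iterations. Then*
$$\mathbb E[F_\kappa(T)]\ \ge\ (1-\epsilon)(1-1/e-\epsilon)\,\mathrm{OPT}_\kappa.$$

*Proof.* Make the same reductions as for Theorem 2. The period is then $H=\lfloor x\rfloor$, and the number of uses is binomial with mean $Tp\ge\max\{2\kappa H,\,8\ln(1/\epsilon)\}$. The rest of that proof applies unchanged. ∎

## 3 Conclusions

The $O(nP\ln(1/\epsilon))$ guarantee of PO is a contraction statement. Taken over all sizes up to $\kappa$, the largest amount by which the expected value of the pool trails the greedy bound shrinks by a factor $1-1/(enP)$ per iteration. This gives Crawford's theorem directly, with one eighth as many iterations.

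## References

- V. G. Crawford. Faster guarantees of evolutionary algorithms for maximization of monotone submodular functions. *IJCAI*, 1661–1667, 2021. arXiv:1908.01230.
- A. Das and D. Kempe. Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection. *ICML*, 2011.
- B. Doerr, D. Johannsen and C. Winzen. Multiplicative drift analysis. *Algorithmica* 64, 2012.
- T. Friedrich and F. Neumann. Maximizing submodular functions under matroid constraints by evolutionary algorithms. *PPSN*, 2014.
- J. Lengler and N. Spooner. Fixed budget performance of the (1+1) EA on linear functions. *FOGA*, 2015.
- B. Mirzasoleiman, A. Badanidiyuru, A. Karbasi, J. Vondrák and A. Krause. Lazier than lazy greedy. *AAAI*, 2015.
- G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming* 14, 1978.
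- F. Neumann and C. Witt. Fast Pareto optimization using sliding window selection. arXiv:2305.07178, 2023.
- C. Qian, Y. Yu and Z.-H. Zhou. Subset selection by Pareto optimization. *NeurIPS*, 2015.
- Y. Zhu, S. Basu and A. Pavan. Improved evolutionary algorithms for submodular maximization with cost constraints. arXiv:2405.05942, 2024.

## Appendix: Algorithms and Theoretical Results

Nothing in this appendix is needed for Theorems 1–3.

### A.1 Weakly Submodular Objectives

Let $f$ be monotone and $\gamma$-weakly submodular, with $0<\gamma\le1$ [Das and Kempe, 2011]. That is, the sum in (1) is at least $\gamma(f(A\cup B)-f(B))$. Then Theorem 1 holds with $1-e^{-\gamma}$ in place of $1-1/e$.

To see this, take $r=1/(enP)$ and $q=1-\gamma/\kappa$. The derivation of (2) gives
$$g_j(t+1)\le(1-\kappa r)g_j(t)+(\kappa-\gamma)r\,g_{j-1}(t).$$
The linear map on the right fixes the sequence $q^j$. It sends $1-q^j$ to $1-q^j-\gamma r$, which is at most $(1-r)(1-q^j)$ because $1-q^j\le j\gamma/\kappa\le\gamma$. The same induction therefore gives
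$$g_j(t)\le q^j+(1-q^j)(1-r)^t\qquad(0\le j\le\kappa).$$
Now set $j=\kappa$ and use $q^\kappa\le e^{-\gamma}$.

### A.2 The Parameters of BPO

Crawford [2021, Theorem 2] uses $H_m=e\ln(1/\epsilon)/\xi^m$ and $T\ge\max\{2en\ln(1/\epsilon),\,8\ln n\}\,M/p$. Take $p=1$ and $\epsilon=e^{-5/e}$, so that the stated ratio exceeds $1/3$. Both examples below have $M=1$, so $T=10n$ is admissible. In both, the expected ratio tends to $0$ as $n\to\infty$.

*Small $P$.* Let $P=2$, $\kappa=1$ and $\xi=1/2$, so that $H_1=10$. Let $f$ be additive, with one heavy element of weight $1$ and all other weights $1/n$. By symmetry, the first singleton generated is heavy with probability at most $1/n$. Otherwise the heavy singleton can arise only from $\emptyset$ during the first ten iterations, or from a light singleton by flipping two specified elements. These events have probability at most $10/n$ and $T/n^2=10/n$, respectively. The expected ratio is thus at most $22/n$.

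*Small $\xi$.* Let $P=n+1$, $\kappa=n$, $\xi=1/(2n)$ and $f(X)=|X|$. Then $H_1=T$, so only $\emptyset$ is ever mutated. Each child satisfies $\mathbb E[2^{|B'|}]=(1+1/n)^n\le e$. By Jensen's inequality, the largest child has expected size at most $\log_2(eT)$. The expected ratio is thus at most $\log_2(10en)/n$.
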